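\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\DeclareMathOperator{\VCdim}{VCdim}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Coupon collecting and the VC-dimension of power residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $r\geqs2$ and let $q\equiv1\pmod r$ be a large prime power. We study the
probability that a random $k$-element subset of $\F_q$ is shattered by the
translates of the nonzero $r$-th powers. For $r\geqs3$ we prove a limit law of
coupon collector type, and for $r=2$ we find the probability up to $o(1)$ for
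all but one value of $k$. It follows that the VC-dimension is at least
$(1-o(1))\log_rq$, which is the lower bound conjectured by Rodgers and Sahay.
The matching upper bound, which they expected for all prime powers, fails along
squares of primes whenever $r$ has no primitive root. For prime $q$ and
$r\geqs3$ it remains open.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Shattering a random set}
In this paper we show that the translates of the power residues in a finite
field shatter a random set at the threshold predicted by the coupon collector
problem. We then apply this to some conjectures on their VC-dimension. We begin
with the definitions.

Fix an integer $r\geqs2$, let $q\equiv1\pmod r$ be a prime power, and let
\[
\Gamma=\{z^r:z\in\F_q^\times\}.
\]
A subset $K$ of a set $U\subseteq\F_q$ is \emph{cut out} if
$K=U\cap(x+\Gamma)$ for some $x\in\F_q$, and $U$ is \emph{shattered} if all of
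its subsets are cut out. The largest size of a shattered set is
$\VCdim(\Gamma)$. We write $P_r(q,k)$ for the proportion of $k$-element subsets
of $\F_q$ which are shattered.

If the $q$ translates were independent random sets of density $1/r$, then a
given $K$ omitting $j$ of the $k$ points of $U$ would be cut out
$(r-1)^jq/r^k$ times on average. Shattering $U$ would amount to collecting
$2^k$ coupons with these frequencies. Our first result confirms the limit law
that this model predicts.

\begin{theorem}\label{thm:law}
Fix $r\geqs3$ and put $y=k\exp(-(r-1)q/r^k)$. As $q\to\infty$ through prime
powers congruent to $1$ modulo $r$, we have uniformly in $k$ that
\[
P_r(q,k)=
\begin{cases}
\exp(-y-y^2/2)+o(1)&\text{if }r=3,\\
\exp(-y)+o(1)&\text{if }r\geqs4.
\end{cases}
\]
\end{theorem}

Thus if $(r-1)q=r^k(\log k+x+o(1))$, the probability tends to the Gumbel
distribution function $\exp(-e^{-x})$ when $r\geqs4$. For cubes the limit is
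$\exp(-e^{-x}-\frac12e^{-2x})$, because subsets omitting one point and subsets
omitting two points begin to be missed at the same time.

For squares all coupons are equally likely, and the theorem of Erd\H{o}s and
R\'enyi \cite{ER} suggests a transition at $q/2^k=k\log2+O(1)$. We prove that
this many translates suffice, and that a slightly smaller multiple of $k2^k$
does not.

\begin{theorem}\label{thm:squares}
As $q\to\infty$ through odd prime powers, the following hold uniformly in $k$.
\begin{enumerate}
\item[(i)] $P_2(q,k)\geqs1-2^k\exp(-q/2^k)-o(1)$.
\item[(ii)] For fixed $\eta>0$, we have $P_2(q,k)=o(1)$ if
$q/2^k\leqs(\frac12-\eta)\log_2q$.
\end{enumerate}
In particular, with $k_0=\lfloor\log_2(q/\log q)\rfloor$, almost every set of
size $k\leqs k_0$ is shattered, and almost no set of size $k\geqs k_0+2$ is
shattered.
\end{theorem}

\begin{remark}
McDonald, Sahay and Wyman \cite[Section~5.2]{MSW} asked for the position, scale
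and shape of this transition for squares. Theorem~\ref{thm:squares} locates it
to within one value of $k$, and Theorem~\ref{thm:law} answers all three
questions for every higher power. In their experiments, which have
$5\leqs k\leqs12$, the transition occurs with $k/\log_2q$ between $0.7$ and
$0.85$. At $q=k2^k\log2$ this ratio is $0.74$ for $k=5$ and $0.80$ for $k=12$,
although its limit is $1$.
\end{remark}

\subsection{Generalized Paley graphs}
The sets $x+\Gamma$ are the neighborhoods in the Cayley digraph of $\F_q$
generated by $\Gamma$, so $\VCdim(\Gamma)$ is the VC-dimension of a generalized
Paley graph. The results above give the following bounds for it.

\begin{theorem}\label{thm:lower}
Fix $r\geqs2$. For all sufficiently large prime powers $q\equiv1\pmod r$,
\[
\VCdim(\Gamma)\geqs
\begin{cases}
\lfloor\log_2(q/\log q)\rfloor&\text{if }r=2,\\
\lfloor\log_r((r-1)q/\log\log q)\rfloor&\text{if }r\geqs3.
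\end{cases}
\]
\end{theorem}

Exceptional shattered sets can be much larger than typical ones. Recall that
an integer $r\geqs2$ has a primitive root exactly when it is $2$, $4$, an odd
prime power, or twice an odd prime power.

\begin{theorem}\label{thm:upper}
Fix $r\geqs3$.
\begin{enumerate}
\item[(i)] For all prime powers $q\equiv1\pmod r$,
\[
\VCdim(\Gamma)\leqs\tfrac12\log_2q+\tfrac12\log_rq+O(\log\log q).
\]
\item[(ii)] If $r$ has no primitive root, then there are an integer $s$ with
$2\leqs s<\sqrt r$ and infinitely many squares of primes $q\equiv1\pmod r$
along which
\[
\VCdim(\Gamma)\geqs(1-o(1))\log_{s^2}q.
\]
If in addition $4\mid r$, one can take $s=2$.
\end{enumerate}
\end{theorem}

\subsection{Motivation}
Following \cite{MSW}, let $\underline\alpha^{(r)}$ and $\overline\alpha^{(r)}$
be the lower and upper limits of $\VCdim(\Gamma)/\log_2q$ over prime powers
$q\equiv1\pmod r$. Both are at most $1$, as there are only $q$ translates.
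McDonald, Sahay and Wyman conjectured that both equal $1$, for squares
\cite[Conjecture~1.3]{MSW} and for all $r$ \cite[Conjecture~1.5]{MSW}.

Rodgers and Sahay \cite{RS} then proved that a random subset of density $1/r$
in a group of order $N$ has VC-dimension $\log_rN+O(\log\log N)$ with high
probability. This led them to a rival conjecture for $r\geqs3$, namely that
$\VCdim(\Gamma)=(1+o(1))\log_rq$ for prime $q$ \cite[Conjecture~4]{RS}. They
also conjectured the extension to prime powers,
\begin{equation}\label{eq:RS}
\underline\alpha^{(r)}=\overline\alpha^{(r)}=\log_r2.
\end{equation}
The coupon collector heuristic used above is theirs \cite[Section~1.4]{RS}.

Two lower bounds were available. In \cite{MSW} it is shown that
$\underline\alpha^{(r)}\geqs\frac12\log_r2$, by applying Weil's bound as in
\cite{GS,BT}. Also, two translates of $\Gamma$ differ on a proportion
$2(r-1)/r^2+o(1)$ of the field, so Haussler's packing theorem \cite{H} gives
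$\underline\alpha^{(r)}\geqs1/\log_2(er^2/(r-1))$. Neither reaches $\log_r2$
for any $r$.

Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\log_r2\leqs\underline\alpha^{(r)}\leqs\overline\alpha^{(r)}
\leqs\tfrac12+\tfrac12\log_r2.
\]
Hence the conjecture of McDonald, Sahay and Wyman is true for $r=2$ and false
for every $r\geqs3$. The lower bound of Rodgers and Sahay is true for every
$r$, but \eqref{eq:RS} is false for every $r$ without a primitive root, and
these $r$ have density one. Indeed $\overline\alpha^{(r)}\to\frac12$ as
$r\to\infty$ through multiples of $4$, whereas the two conjectures predict
the limits $1$ and $0$.

\begin{remark}
In \cite{MSW} the translates $x+\Gamma$ with $x\in U$ may not be used. This
changes the VC-dimension by $O(\log\log q)$ at most: after deleting
$\lceil\log_2(k+1)\rceil$ points from a shattered set of size $k$, every subset
is cut out by more than $k$ translates.
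\end{remark}

\subsection{A discussion of the proof}
The number of translates cutting out a given subset can be expanded in
character sums indexed by subsets $T$ of $U$. Applying Weil's bound to every
term stops working near $k=\frac12\log_rq$. We apply it only to the terms with
$T$ small, and estimate a moment of order $c\log q$ of the rest. In that moment
each point of $T$ is an independent variable and contributes its own saving of
about $q^{-1/2}$. The resulting tail bound survives a union bound over all
subsets of $U$. Separating the tuples with an unrepeated entry follows
Davenport and Erd\H{o}s \cite{DE}, and multiplying savings over independent
samples is a standard device for small-bias distributions \cite{NN}.

For $r\geqs3$ only a few subsets are then at risk of being missed, and
inclusion--exclusion handles them. For $r=2$ all subsets are at risk, and we
need a sharp bound for a probability of size about $1/q$, far below the error
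term in Weil's bound. Here we reveal the points of $U$ one at a time and
compare each step with a random halving of the surviving translates. This is
in the spirit of the iterated restrictions of \cite{GMRTV}. The comparison
requires independence for tuples of about $\log q$ translates. Weil's bound
supplies it for only $\frac12\log_2q$ of them, but we show that it holds for
almost all tuples of $(1-\eta)\log_2q$ \emph{surviving} translates. This
suffices because $\log2<1$.

The examples in Theorem~\ref{thm:upper} lie in subfields, which are also the
classical source of large cliques in generalized Paley graphs \cite{BDR}.

\subsection*{Notation}
Logarithms without a subscript are natural, and $L=\log_2q$. We assume that
$q$ is large. Implied constants and the positive constants $c,C$, which can
change between occurrences, may depend on $r$ and $\eta$. The symbol $\E_x$
denotes an average over $x\in\F_q$.

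\section{Character sum and counting lemmas}\label{sec:lemmas}

Since $P_r(q,k)=0$ for $k>L$, let $k\leqs L$. Let $u_1,\dots,u_k$ be
independent uniform elements of $\F_q$, and let $\D$ be the event that they are
distinct, so that $\Pr[\D]\geqs1-k^2/q$. The \emph{pattern} of $x\in\F_q$ is
the vector $(\one_\Gamma(u_i-x))_{i\leqs k}$. For a binary vector $\sigma$ of
length $n$ with $j$ zeros put $\pi(\sigma)=(r-1)^j/r^n$. For nonempty
$\Omega\subseteq\{0,1\}^k$ put
\[
Z(\Omega)=\{x:\text{the pattern of $x$ lies in }\Omega\},\qquad
\pi(\Omega)=\sum_{\sigma\in\Omega}\pi(\sigma),\qquad
\mu(\Omega)=q\pi(\Omega).
\]
A pattern $\sigma$ is \emph{missed} if $Z(\{\sigma\})$ is empty. Then
\[
P_r(q,k)=\Pr[\text{no pattern is missed}\mid\D].
\]
We call an event \emph{negligible} if its intersection with $\D$ has
probability $O_A(q^{-A})$ for every fixed $A$.

Let $\psi=(r\one_\Gamma-1)/(r-1)$, which takes the values $1$ and $-1/(r-1)$.
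With $a(1)=r-1$ and $a(0)=-1$ we have, for $b\in\{0,1\}$,
\begin{equation}\label{eq:bit}
\one(\one_\Gamma(z)=b)=\pi(b)\bigl(1+a(b)\psi(z)\bigr).
\end{equation}

\begin{lemma}\label{lem:weil}
Let $x_1,\dots,x_n\in\F_q$ be distinct, and let $e_1,\dots,e_n$ be positive
integers, at least one of which equals $1$. Then
\begin{equation}\label{eq:weil}
\Bigl|\E_u\prod_{l=1}^n\psi(u-x_l)^{e_l}\Bigr|\leqs\frac{2n}{\sqrt q}.
\end{equation}
Moreover, for every $\sigma\in\{0,1\}^n$ and uniform $u\in\F_q$,
\begin{equation}\label{eq:pattern}
\bigl|\Pr[\one_\Gamma(u-x_l)=\sigma_l\text{ for all }l]-\pi(\sigma)\bigr|
\leqs\frac{2nr^n}{\sqrt q}\,\pi(\sigma).
\end{equation}
Both statements also hold with $x_l-u$ in place of $u-x_l$.
\end{lemma}

\begin{proof}
Let $\chi$ be a multiplicative character of order $r$. Weil's bound
\cite[Theorem~11.23]{IK} states that $|\sum_u\chi(f(u))|\leqs(n-1)\sqrt q$ if
the monic polynomial $f$ has $n$ distinct roots and is not an $r$-th power.
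Away from $0$, the function $\psi$ is the average of $\chi,\dots,\chi^{r-1}$.
So if every $e_l$ is $1$, the sum over $u$ in \eqref{eq:weil} is at most
$(n-1)\sqrt q+n$ in absolute value. The general case follows because each
power of $\psi$ is a convex combination of $1$ and $\psi$. Multiplying out
\eqref{eq:bit} and using $1+|a(b)|\leqs r$ gives \eqref{eq:pattern}. For the
last assertion, negate $u$ and all the $x_l$.
\end{proof}

We can apply \eqref{eq:pattern} to each $u_i$ and sum over the possible
patterns. This shows that for $n\leqs\frac14\log_rq$ and distinct
$x_1,\dots,x_n$,
\begin{equation}\label{eq:indep}
\Pr[x_1,\dots,x_n\in Z(\Omega)]=\bigl(1+O(q^{-1/5})\bigr)\pi(\Omega)^n.
\end{equation}

\begin{lemma}\label{lem:small}
There is $c_0>0$, depending only on $r$, such that
\[
\Pr[Z(\Omega)=\emptyset]=\bigl(1+O(q^{-c})\bigr)e^{-\mu(\Omega)}
\qquad\text{if }\mu(\Omega)\leqs c_0L,
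\]
and $\Pr[Z(\Omega)=\emptyset]\ll q^{-c}$ otherwise.
\end{lemma}

\begin{proof}
Let $X\subseteq\F_q$ satisfy $\lambda:=|X|\pi(\Omega)\leqs c_0L$, and let
$n=\lfloor\frac14\log_rq\rfloor$. Apply the Bonferroni inequalities of order
$n$ to the events $x\in Z(\Omega)$ for $x\in X$, and also to $|X|$ independent
events of probability $\pi(\Omega)$. By \eqref{eq:indep},
\[
\Pr[X\cap Z(\Omega)=\emptyset]
=(1-\pi(\Omega))^{|X|}+O\bigl(e^\lambda q^{-1/5}+(e\lambda/n)^n\bigr).
\]
The error is $O(q^{-c}e^{-\lambda})$ if $c_0$ is small enough. For the first
claim take $X=\F_q$. For the second choose $X$ with
$c_0L-1\leqs\lambda\leqs c_0L$.
\end{proof}

The next lemma is the one that goes beyond the usual range of Weil's bound.

\begin{lemma}\label{lem:tail}
For $L^{-3}\leqs\varepsilon\leqs1$ and every nonempty
$\Omega\subseteq\{0,1\}^k$,
\[
\Pr\Bigl[\D\text{ and }\bigl||Z(\Omega)|-\mu(\Omega)\bigr|
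>\varepsilon\mu(\Omega)\Bigr]
\leqs\Bigl(\frac{L}{\varepsilon^2\mu(\Omega)}\Bigr)^{cL}+q^{-cL}.
\]
In particular this deviation is negligible if $\varepsilon$ is fixed and
$\mu(\Omega)\gg L^{3/2}$.
\end{lemma}

\begin{proof}
Put $\nu=\min(\mu(\Omega),\sqrt q)$. We may assume $\varepsilon^2\nu\geqs L$,
as otherwise the bound is trivial. By \eqref{eq:bit},
\[
F_x:=\frac{\one(x\in Z(\Omega))}{\pi(\Omega)}
=\sum_{T\subseteq\{1,\dots,k\}}a_T\prod_{i\in T}\psi(u_i-x),
\]
where $a_T$ is a weighted average of $\prod_{i\in T}a(\sigma_i)$ over
$\sigma\in\Omega$. Thus $a_\emptyset=1$ and $|a_T|\leqs(r-1)^{|T|}$. Fix
$\delta\in(0,1)$ so small that
\[
\sum_{|T|\leqs\delta L}|a_T|\leqs(er/\delta)^{\delta L}\leqs R:=q^{1/10}.
\]
Let $H_x$ be the part of $F_x$ with $|T|>\delta L$, and let $H=\E_xH_x$. On
$\D$, Lemma~\ref{lem:weil} applied to the average over $x$ gives
\begin{equation}\label{eq:low}
\Bigl|\frac{|Z(\Omega)|}{\mu(\Omega)}-1-H\Bigr|
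\leqs\frac{2kR}{\sqrt q}\leqs\frac\varepsilon2.
\end{equation}

Let $n$ be an even integer with $2\leqs n\leqs\frac\delta8\log_rq$. Without
conditioning on $\D$, we estimate
\[
\E H^n=q^{-n}\sum_{x_1,\dots,x_n}\E[H_{x_1}\cdots H_{x_n}].
\]
Suppose first that some entry $x_l$ occurs only once in the tuple. Expand the
product as a sum over $T_1,\dots,T_n$. The expectation of each term factors
over the independent variables $u_i$. Every factor has absolute value at most
$1$, and by \eqref{eq:weil} those with $i\in T_l$ have absolute value at most
$2n/\sqrt q$. Since $\sum_T|a_T|\leqs r^k$,
\[
|\E[H_{x_1}\cdots H_{x_n}]|\leqs r^{kn}(2n/\sqrt q)^{\delta L}
\leqs q^{-\delta L/4}.
\]

Otherwise the tuple has distinct values $z_1,\dots,z_s$ with multiplicities
$m_1,\dots,m_s\geqs2$, so $s\leqs n/2$. As $|H_z|\leqs F_z+R$ and
$R^2\leqs q/\nu$, we have for $m\geqs2$ that
\[
|H_z|^m\leqs2^m(F_z^m+R^m)\leqs2^m(q/\nu)^{m-1}(F_z+1).
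\]
By \eqref{eq:indep}, $\E\prod_{l\leqs s}(F_{z_l}+1)\leqs2^{s+1}$. There are at
most $q^ss^n/s!\leqs(eq)^ss^{n-s}$ tuples with $s$ distinct values. Hence
\[
\E H^n\leqs q^{-\delta L/4}+2^{n+1}\sum_{1\leqs s\leqs n/2}(2e)^s(s/\nu)^{n-s}
\leqs q^{-\delta L/4}+(Cn/\nu)^{n/2},
\]
where we used $n\leqs\nu$. Choose $n\asymp L$ small enough that also
$4Cn\leqs L$. Markov's inequality gives
\[
\Pr[|H|>\varepsilon/2]\leqs q^{-\delta L/5}+(L/(\varepsilon^2\nu))^{n/2}.
\]
If $\nu=\sqrt q$, the last term is at most $q^{-cL}$. Together with
\eqref{eq:low} this proves the lemma.
\end{proof}

\section{The limit law in Theorem \ref{thm:law}}

Let $r\geqs3$, and write $\mu_j=(r-1)^jq/r^k$, so that $y=ke^{-\mu_1}$. It is
enough to prove the theorem along sequences of pairs $(q,k)$ for which $y$
tends to a limit $y_0\in[0,\infty]$. If $k>L$ then $y\to\infty$ and
$P_r(q,k)=0$, so we assume $k\leqs L$. There are two steps.

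\medskip\noindent\textbf{Step 1:}
Suppose $y_0<\infty$. We show that with probability $1-o(1)$ every missed
pattern has exactly one or two zeros.

First, $\mu_1\to\infty$. Indeed $\mu_1\geqs\sqrt q$ if
$k\leqs\frac12\log_rq$, and $\mu_1\geqs\log k-O(1)$ in any case. Hence
$\mu_0\to\infty$ too.

By Lemma~\ref{lem:tail} and a union bound over at most $q$ patterns, with
probability $1-o(1)$ no pattern with $\mu_j>L^2$ is missed. The remaining
patterns have $j\leqs2\log_2L$ zeros, so there are $q^{o(1)}$ of them. By
Lemma~\ref{lem:small}, with probability $1-o(1)$ none of those with
$\mu_j>c_0L$ is missed. Each of the others is missed with probability at most
$2e^{-\mu_j}$. For $j\geqs3$ we have
$\mu_j\geqs2^{j-1}\mu_1\geqs\frac43j\mu_1$, and therefore
\[
e^{-\mu_0}+\sum_{j\geqs3}\binom kje^{-\mu_j}
\leqs e^{-\mu_0}+\sum_{j\geqs3}\bigl(ye^{-\mu_1/3}\bigr)^j=o(1).
\]
This proves the claim. The terms $j=1,2$ of the same sum total at most
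$y+y^2$, so the theorem also follows when $y_0=0$.

\medskip\noindent\textbf{Step 2:}
Suppose $y_0>0$. Then $\mu_1,\mu_2\ll\log L$. Thus for fixed $t$ and distinct
patterns $\sigma^1,\dots,\sigma^t$, each with one or two zeros,
Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:joint}
\Pr[\sigma^1,\dots,\sigma^t\text{ are all missed}]
=(1+o(1))\prod_{l=1}^te^{-q\pi(\sigma^l)}.
\end{equation}

If $y_0<\infty$, each factor on the right tends to zero, and
\[
ke^{-\mu_1}+\binom k2e^{-\mu_2}=y+\binom k2\Bigl(\frac yk\Bigr)^{r-1}
\longrightarrow\lambda:=
\begin{cases}y_0+y_0^2/2&\text{if }r=3,\\y_0&\text{if }r\geqs4.\end{cases}
\]
By \eqref{eq:joint}, the $t$-th factorial moment of the number of missed
patterns with one or two zeros tends to $\lambda^t$. That number therefore
converges in distribution to a Poisson variable of mean $\lambda$. With Step~1
this gives $P_r(q,k)\to e^{-\lambda}$.

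If $y_0=\infty$, let $X$ count the missed patterns with one zero. By
\eqref{eq:joint}, $\E X=(1+o(1))y$ and $\E X(X-1)\leqs(1+o(1))y^2$. Chebyshev's
inequality gives $\Pr[X=0]\to0$, which completes the proof of
Theorem~\ref{thm:law}.

\section{The threshold for squares in Theorem \ref{thm:squares}}
\label{sec:squares}

Now let $r=2$ and $\mu=q/2^k$. We extend Lemma~\ref{lem:small} as follows.

\begin{lemma}\label{lem:far}
Fix $\eta\in(0,1)$ and suppose $\eta L\leqs\mu\leqs L^2$. Let $\Omega$ consist
of $t\in\{1,2\}$ patterns, and put $\xi=\min(t\mu,(1-\eta)L)$. Then
\begin{equation}\label{eq:farupper}
\Pr[\D\text{ and }Z(\Omega)=\emptyset]\leqs(1+o(1))e^{-\xi}.
\end{equation}
If $t=1$ and $\mu\leqs\frac12(1-\eta)L$, this probability equals
$(1+o(1))e^{-\mu}$.
\end{lemma}

We prove the lemma in Steps 3--6 and deduce the theorem in Step~7.

If $t=2$, relabel so that the two patterns differ in the first coordinate. For
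$t-1\leqs j\leqs k$, let $Z_j$ be the set of $x$ whose pattern agrees with a
member of $\Omega$ in the first $j$ coordinates. This set is determined by
$u_1,\dots,u_j$, and
\[
\F_q=Z_{t-1}\supseteq Z_t\supseteq\dots\supseteq Z_k=Z(\Omega).
\]
For $j\geqs t$ let $D_j=Z_{j-1}\setminus Z_j$. Given $u_1,\dots,u_{j-1}$, an
element $x\in Z_{j-1}$ belongs to $D_j$ exactly when $\one_\Gamma(u_j-x)$ takes
one prescribed value, which may depend on $x$.

Put $M=\lfloor(1-\eta/4)L\rfloor$. Call a tuple $(x_1,\dots,x_m)$ of distinct
elements \emph{good} if, for uniform $u$, the vector
$(\one_\Gamma(u-x_l))_{l\leqs m}$ takes each of its $2^m$ possible values with
probability between $(1-L^{-3})2^{-m}$ and $(1+L^{-3})2^{-m}$. Otherwise call
it \emph{bad}. A set is \emph{regular} if, for each $m\leqs M$, at most a
proportion $q^{-2}$ of its $m$-tuples of distinct elements are bad.

\medskip\noindent\textbf{Step 3:}
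We show that the event that some $Z_j$ is not regular is negligible.

Since $u-x=(-x)-(-u)$, Lemma~\ref{lem:tail} also holds with the roles of
points and translates exchanged. For $m\leqs M$ we have
$q/2^m\geqs q^{\eta/4}$. Taking $\varepsilon=L^{-3}$ and summing over the $2^m$
patterns, we find that $\F_q$ has at most $q^m2^{-c_1L^2}$ bad $m$-tuples, for
some constant $c_1>0$.

Call a bad tuple \emph{minimal} if all its proper initial segments are good.
On a minimal bad $m$-tuple, a random $u$ produces any given vector with
probability at most $4\cdot2^{-m}$, as one sees by ignoring the last entry.
There are at most $2^m$ ways to assign members of $\Omega$ to the entries. So
the tuple lies in $Z_j$ with probability at most $2^m(4\cdot2^{-m})^j$. With
$\nu=q/2^j$, the expected number of minimal bad $m$-tuples in $Z_j$ is
therefore at most $q^3\nu^m2^{-c_1L^2}$. By Markov's inequality, outside a
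negligible event their number is at most
\[
\nu^m2^{-c_1L^2/2}\qquad\text{for all }j\text{ and all }m\leqs M.
\]

By Lemma~\ref{lem:tail} we may also assume that $|Z_j|\geqs\nu/2$ whenever
$\nu>L^2$. Then for $m\leqs\min(M,|Z_j|)$, the number of $m$-tuples of distinct
elements of $Z_j$ is at least $(\nu/4)^m$ if $\nu>L^2$, and at least $1$
otherwise. In both cases it is at least $\nu^mL^{-2L}$. The proportion that are
minimal bad is thus at most $2^{-c_1L^2/3}$.

Every bad tuple has a minimal bad initial segment, and an initial segment of a
uniformly random tuple of distinct elements of $Z_j$ is again uniform. So the
proportion of bad tuples is at most $L2^{-c_1L^2/3}\leqs q^{-2}$, as required.

\medskip\noindent\textbf{Step 4:}
We compare each step with a random halving. Put
\[
\theta_j=\frac{2^j\xi}{tq},\qquad\Phi_j=(1-\theta_j)^{|Z_j|},
\]
with the convention $0^0=1$. Then $\theta_j=2\theta_{j-1}$ and
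$\theta_k\leqs1$. Also $\Phi_{t-1}=(1-\xi/q)^q=(1+o(1))e^{-\xi}$, and
$\Phi_k=1$ when $Z(\Omega)$ is empty.

Let $B(n,\theta)$ be the probability that a binomial variable with parameters
$n,\theta$ is at most $M$. By Chernoff's inequality,
\begin{equation}\label{eq:chernoff}
B(n,\theta)\geqs1-q^{-c}\qquad\text{if }n\theta\leqs(1-\eta/2)L.
\end{equation}
Condition on $u_1,\dots,u_{j-1}$, and write $\E'$ for the conditional
expectation. Suppose that $Z_{j-1}$ is regular, and let $n=|Z_{j-1}|$. Summing
over the $m$-element subsets of $Z_{j-1}$ gives
\[
\E'\binom{|D_j|}m=\bigl(1+O(L^{-3})\bigr)\binom nm2^{-m}\qquad(m\leqs M),
\]
since the bad tuples cause a relative error of at most $2^mq^{-2}\leqs1/q$. On
the other hand, $|Z_j|=n-|D_j|$, so
\[
\Phi_jB(|D_j|,\theta_j)
=\sum_{m\leqs\min(M,n)}\binom{|D_j|}m\theta_j^m(1-\theta_j)^{n-m}.
\]
All terms here are nonnegative. Taking expectations, and using
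$\theta_j/2+(1-\theta_j)=1-\theta_{j-1}$, we obtain
\begin{equation}\label{eq:step}
\E'\bigl[\Phi_jB(|D_j|,\theta_j)\bigr]
=\bigl(1+O(L^{-3})\bigr)\,\Phi_{j-1}\,
B\Bigl(n,\frac{\theta_{j-1}}{1-\theta_{j-1}}\Bigr).
\end{equation}

We have $D_j=Z(\Omega_j)$ for a set of patterns $\Omega_j$ with
$\mu(\Omega_j)=tq/2^j=\xi/\theta_j$. Call $D_j$ \emph{large} if
$|D_j|>(1+\eta/2)\mu(\Omega_j)$. If $D_j$ is not large, then
$\theta_j|D_j|\leqs(1-\eta/2)L$, and \eqref{eq:chernoff} applies to the left
side of \eqref{eq:step}. Let $\mathcal G_j$ be the event that $Z_{i-1}$ is
regular and $D_i$ is not large for all $t\leqs i\leqs j$. It follows that
\[
\E[\Phi_j\one(\mathcal G_j)]
\leqs\bigl(1+O(L^{-3})\bigr)\E[\Phi_{j-1}\one(\mathcal G_{j-1})].
\]
Iterating at most $L$ times gives
\begin{equation}\label{eq:truncated}
\Pr[\mathcal G_k\text{ and }Z(\Omega)=\emptyset]\leqs(1+o(1))e^{-\xi}.
\end{equation}

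\medskip\noindent\textbf{Step 5:}
We remove $\mathcal G_k$ from \eqref{eq:truncated}. It need not be negligible
for one of the last few $D_j$ to be large, so we vary the order in which the
points are revealed.

Let $w=\lceil\log_2L\rceil$, and choose $b=\lfloor(k-1)/w\rfloor$ disjoint
blocks of size $w$ in $\{2,\dots,k\}$. As $\mu\leqs L^2$, we have
$b\gg L/\log L$. For each block fix an order of the coordinates which begins
with $1$ and ends with that block. Steps 3 and 4 apply to each of these orders.
Put $h=\lceil\sqrt L\rceil$. We claim that, outside a negligible event,
$\mathcal G_k$ fails for fewer than $h$ of the orders.

By Step~3 we may assume that all the sets $Z_j$ in all the orders are regular.
If $j\leqs k-w$ then $\mu(\Omega_j)\geqs\eta L^2$, so by Lemma~\ref{lem:tail}
we may also assume that none of these $D_j$ is large. Suppose that $h$ of the
orders each have a large $D_j$ with $j>k-w$, and choose one from each.

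The corresponding sets of patterns are pairwise disjoint. Indeed, a pattern in
one of them determines a member of $\Omega$ by its first coordinate, and it
differs from that member on a nonempty subset of the relevant block and
nowhere else. Their union $\Omega'$ therefore satisfies
\[
\mu(\Omega')\geqs h\mu\geqs\eta L^{3/2},\qquad
|Z(\Omega')|>(1+\eta/2)\mu(\Omega').
\]
For each $\Omega'$ this event is negligible by Lemma~\ref{lem:tail}, and there
are at most $k^h=q^{o(1)}$ choices of $\Omega'$. This proves the claim.

Summing \eqref{eq:truncated} over the orders now gives
\[
(b-h)\Pr[\D\text{ and }Z(\Omega)=\emptyset]
\leqs(1+o(1))be^{-\xi}+O(q^{-2}).
\]
Since $h=o(b)$ and $e^{-\xi}\geqs e^{-L}\geqs q^{-3/2}$, we obtain
\eqref{eq:farupper}.

\medskip\noindent\textbf{Step 6:}
For the matching lower bound let $t=1$ and $\mu\leqs\frac12(1-\eta)L$. Then
$\xi=\mu$ and $\theta_k=1$, so $\Phi_k$ is the indicator of
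$Z(\Omega)=\emptyset$.

Suppose $Z_{j-1}$ is regular and
$\theta_{j-1}|Z_{j-1}|\leqs\frac12(1-\eta/2)L$. As $\theta_{j-1}\leqs\frac12$,
we can apply \eqref{eq:chernoff} to the right side of \eqref{eq:step}, which
gives $\E'\Phi_j\geqs(1-O(L^{-3}))\Phi_{j-1}$. If the size condition fails,
then $\Phi_{j-1}\leqs e^{-\mu-\eta L/4}$. Regularity fails with probability
$O(L^2/q)$ by Step~3, while $e^{-\mu}\geqs e^{-L/2}\geqs q^{-3/4}$. Thus
\[
\E\Phi_j\geqs\bigl(1-O(L^{-3})\bigr)\E\Phi_{j-1}-O(q^{-c}e^{-\mu}),
\]
and iteration gives $\Pr[Z(\Omega)=\emptyset]\geqs(1-o(1))e^{-\mu}$. Imposing
$\D$ costs $O(L^2/q)=o(e^{-\mu})$. Lemma~\ref{lem:far} is proved.

\medskip\noindent\textbf{Step 7:}
We deduce Theorem~\ref{thm:squares}. Put $\lambda=2^ke^{-\mu}$.

Part (i) is trivial if $\lambda\geqs1$, which includes the range $\mu<L/10$.
For $\mu>L^2$ it follows from Lemma~\ref{lem:tail} and a union bound. In the
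remaining cases, \eqref{eq:farupper} with $\eta=1/10$ gives
\[
1-P_2(q,k)\leqs(1+o(1))\bigl(\lambda+qe^{-9L/10}\bigr)=\lambda+o(1),
\]
because $\log2<9/10$.

For (ii) we may assume $k\leqs L$, and then $\lambda\geqs q^{1/4}/L$. If
$\mu\leqs c_0L/2$, let $X$ be the number of missed patterns and apply
Lemma~\ref{lem:small}. Otherwise let $X$ be this number multiplied by
$\one(\D)$, and apply Lemma~\ref{lem:far} with $\min(2\eta,c_0/2)$ in place of
$\eta$. In both cases
\[
\E X=(1+o(1))\lambda,\qquad\E X(X-1)\leqs(1+o(1))\lambda^2.
\]
So $X>0$ with probability $1-o(1)$, by Chebyshev's inequality.

Finally, $k\leqs k_0$ implies $\lambda\leqs1/\log q$, and $k\geqs k_0+2$
implies $\mu<\frac12\log q<0.35L$. This gives the last assertion of the
theorem.

\section{The bounds for the VC-dimension in Theorems \ref{thm:lower} and
\ref{thm:upper}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $r=2$, Theorem~\ref{thm:squares} shows that some set of size $k_0$ is
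shattered. For $r\geqs3$ let $k=\lfloor\log_r((r-1)q/\log\log q)\rfloor$. Then
$y\leqs k/\log q\leqs1$, so Theorem~\ref{thm:law} gives
$P_r(q,k)\geqs e^{-3/2}-o(1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Let $j=\lceil\frac12\log_rq\rceil$, and suppose that $U$ is shattered and
has size $k\geqs j$. A fixed $j$-element subset of $U$ lies in at least
$2^{k-j}$ translates of $\Gamma$. By \eqref{eq:pattern} it lies in at most
$qr^{-j}+2j\sqrt q\leqs(2j+1)\sqrt q$ translates. Hence
$k\leqs j+\frac12\log_2q+\log_2(2j+1)$.

(ii) Let $Q$ be a prime with $r\mid Q^2-1$, and put $q=Q^2$ and
$s=r/\gcd(r,Q+1)$. Then $s\mid Q-1$. If $g$ generates $\F_q^\times$, then
$g^{Q+1}$ generates $\F_Q^\times$, and $g^{(Q+1)a}\in\Gamma$ exactly when
$s\mid a$. So $\Gamma\cap\F_Q$ is the group of nonzero $s$-th powers of $\F_Q$.
A subset of $\F_Q$ shattered by the translates of this group within $\F_Q$ is
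also shattered by the translates of $\Gamma$. For fixed $s\geqs2$,
Theorem~\ref{thm:lower} therefore gives
\[
\VCdim(\Gamma)\geqs(1-o(1))\log_sQ=(1-o(1))\log_{s^2}q.
\]

It remains to choose $Q$. Since $r$ has no primitive root, either $4\mid r$ and
$r\geqs8$, or $r$ has two distinct odd prime factors. In the first case take
$Q\equiv r/2-1\pmod r$. Then $r\mid Q^2-1$ and $\gcd(r,Q+1)=r/2$, so
$s=2<\sqrt r$. In the second case let $s$ be the smallest odd prime power in
the prime factorization of $r$, so that $3\leqs s<\sqrt r$. Take
$Q\equiv1\pmod s$ and $Q\equiv-1\pmod{r/s}$. Then $r\mid Q^2-1$ and
$\gcd(r,Q+1)=r/s$, as needed. In both cases the residue class is coprime to
$r$, so it contains infinitely many primes by Dirichlet's theorem.
\end{proof}

\section{Concluding remarks and further questions}

We have not proved the upper bound of Rodgers and Sahay for prime fields, where
the examples of Theorem~\ref{thm:upper} do not exist. Any sets violating it
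must be very rare. Suppose $(1+\varepsilon)\log_rq\leqs k\leqs L$, and let
$\Omega$ consist of the $k$ patterns with one zero. Shattering forces
$|Z(\Omega)|\geqs k$, while $\mu(\Omega)\leqs rkq^{-\varepsilon}$. So
\eqref{eq:indep} with $n=\lfloor\frac14\log_rq\rfloor$ gives
\[
P_r(q,k)\ll\mu(\Omega)^n\leqs\exp(-c_\varepsilon\log^2q).
\]
For $r$ without a primitive root, an argument which excludes the remaining sets
would have to distinguish prime fields from fields of square order.

It would be interesting to know exactly which $r$ satisfy \eqref{eq:RS}. Having
a primitive root is not sufficient. For $r=14$ and $q=Q^3$ with
$Q\equiv9\pmod{14}$, the set $\Gamma\cap\F_Q$ consists of the nonzero squares,
so $\overline\alpha^{(14)}\geqs\frac13>\log_{14}2$. We know of no
counterexample with $r$ prime. When $4\mid r$, one may ask whether
$\overline\alpha^{(r)}$ is exactly $\frac12$.

Finally, for squares we expect the full limit law
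\[
P_2(q,k)=\exp\bigl(-2^ke^{-q/2^k}\bigr)+o(1).
\]
Theorem~\ref{thm:squares} proves this except possibly at $k=k_0+1$. To treat
two missed patterns in the critical window, the method of
Section~\ref{sec:squares} would need good tuples of length about $2\log q$, and
no tuple of length greater than $\log_2q$ is good.

\end{document}
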